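# EVALUATION LOWER BOUNDS FOR NONLINEAR COMPLEMENTARITY PROBLEMS WITH A REGULAR EMBEDDING PATH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Wang proved that the embedding path of a nonlinear complementarity problem exists and is unique if the Minty map is regular, with inverse bound $C$, at the zeros of the homotopy. We show that under this hypothesis the enumeration of all index sets is nearly optimal. Let $L$ be the Lipschitz constant of the Jacobian, $R$ a bound on the initial residual, and $h=C^2LR\le 1/2$. One evaluation reduces the residual to $hR$, and $O(2^n\log\log(1/\varepsilon))$ evaluations reduce it to $\varepsilon R$. For every $\theta\in(1,2)$ there are constants $C,c>0$ such that, for all large $n$ and however small $h>0$ is, every randomized algorithm needs $\theta^n$ evaluations in the worst case to reach the residual $chR$. We also assume regularity within distance $\delta$ of the path and show that, for $n\ge4$ and fixed $C\ge10$, $L$ and $R$, locating its end within $R/3$ takes $\Theta(\delta^{-1/2})$ evaluations as $\delta\to0$.

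*Key words:* Nonlinear complementarity problem, Numerical embedding method, Regularity, Lower bounds.

## 1. Introduction

Many methods for the nonlinear complementarity problem rewrite it as a system of nonsmooth equations and then imitate a method for smooth equations. A survey of the problem is given in [4].

Harker and Xiao [5] treated Newton's method in this way, and Robinson [14] laid the foundations of nonsmooth embedding methods. Zhang and Wang [16] proved that regularity and an inverse bound $C$ at the zeros of the Newton homotopy give a unique path to a solution. Dontchev, Krastanov, Rockafellar and Veliov [2] tracked strongly regular paths with fourth-order accuracy once the step is small enough, the threshold coming from a compactness argument. For smooth equations the corresponding hypothesis is quantitative. With $h=C^2LR$ as above, continuation [11] reaches the region of quadratic convergence in $O(1+h)$ steps in every dimension.

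Several lower bounds are known in neighbouring settings. Yudin and Gasnikov [15] proved a bound linear in $h$ for Gauss–Newton-type methods on smooth underdetermined systems. Murty [10] showed that pivoting can take exponentially many steps on affine problems, whose data are revealed by one evaluation. Hirsch, Papadimitriou and Vavasis [6] proved exponential evaluation bounds for Brouwer fixed points. Goldberg, Papadimitriou and Savani [3] proved that finding the end of a homotopy path is PSPACE-complete. These last two results do not assume a short, uniformly regular path.

In this paper we ask whether the hypothesis of [16] also has a quantitative version. How many evaluations are needed to locate the end of the path? How many are needed if any point of small residual is accepted? Section 3 shows that the first number has no bound in terms of $C,L,R$, already in dimension four, and finds its exact order in the radius of regularity. Section 4 contains the main result: the second number can be almost $2^n$, even when $h$ is arbitrarily small and the homotopy has no zeros off the path. To our knowledge, these are the first evaluation lower bounds that separate complementarity problems from smooth equations under this hypothesis.

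## 2. Preliminaries

The problem NCP($f$) is to find $z\in R^n$ with

$$z\ge0,\qquad f(z)\ge0,\qquad z^Tf(z)=0. \tag{2.1}$$

Here $f:R^n\to R^n$ has an $L$-Lipschitz Jacobian, $L>0$, and norms are Euclidean. Write $x^+=\max(x,0)$ and $x^-=\min(x,0)$. The Minty map and its homotopy are

$$F(x)=f(x^+)+x^-,\qquad H(x,t)=F(x)+(t-1)F(x^0),\quad t\in[0,1]. \tag{2.2}$$

The zeros of $F$ correspond bijectively to the solutions of (2.1) through $z=x^+$. Let $F_{\bar x}$ be the Minty map of the linearization of $f$ at $\bar x^+$. Then

$$\|F(x)-F_{\bar x}(x)\|\le\tfrac L2\|x-\bar x\|^2. \tag{2.3}$$

Put $\alpha=\{i: x_i>0\}$ and $\beta=\{i: x_i=0\}$. An index set $S$ is *compatible* with $x$ if $\alpha\subseteq S\subseteq\alpha\cup\beta$. With $D_S$ the coordinate projection on $S$, define

$$A_S(x)=\nabla f(x^+)D_S+I-D_S .$$

**Definition 2.1.** *Following [5], $F$ is regular at $x$ if the block $f_{\alpha\alpha}$ of $\nabla f(x^+)$ is nonsingular and $f_{\beta\beta}-f_{\beta\alpha}f_{\alpha\alpha}^{-1}f_{\alpha\beta}$ is a P-matrix. It is $C$-regular at $x$ if, in addition, $\|A_S(x)^{-1}\|\le C$ for all compatible $S$.*

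Since $\det A_S=\det f_{SS}$, Schur's formula shows that $F$ is regular at $x$ exactly when the determinants of the compatible $A_S(x)$ are nonzero and have one sign.

**Definition 2.2.** *The class $\mathcal F_n(C,L,R)$ consists of the pairs $(f,x^0)$ such that $\nabla f$ is $L$-Lipschitz, $\|F(x^0)\|\le R$, and $F$ is $C$-regular at $x$ whenever $H(x,t)=0$ for some $t\in[0,1]$. We write $h=C^2LR$.*

This is the hypothesis of [16, Theorem 3.3]. By that theorem there is a unique continuous path with $x(0)=x^0$ and $H(x(t),t)=0$ on $[0,1]$.

**Theorem 2.3.**[13] *If $F$ is regular at $x$, then it maps a neighbourhood of $x$ homeomorphically onto a neighbourhood of $F(x)$.*

A *lift* of a curve $y(t)$ through $F$ is a continuous curve $x(t)$ with $F(x(t))=y(t)$.

**Lemma 2.4.** (1) *Two lifts of a curve that agree at one parameter value coincide, provided that one of them consists of regular points.*

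(2) *If $y(t)$ is affine and a lift consists of $C$-regular points, then $\|x(t)-x(t')\|\le C\|y(t)-y(t')\|$.*

(3) *A lift of a segment, started in an open set $\Omega$ of $C$-regular points, can be continued until the segment ends or the lift converges to a point of $\partial\Omega$.*

*Proof.* In (1) the set of agreement is closed, and it is open by Theorem 2.3.

For small $v$, every $S$ compatible with $x+v$ is compatible with $x$, so $F(x+v)-F(x)=A_S(x)v+O(\|v\|^2)$. Hence $\limsup_{t'\to t}\|x(t')-x(t)\|/|t'-t|\le C\|y'\|$ at every $t$, which gives (2).

By (2), a lift in $\Omega$ on a half-open interval has a limit. If the limit is in $\Omega$, Theorem 2.3 continues the lift. This gives (3). ∎

In particular, the path of every member of $\mathcal F_n(C,L,R)$ has length at most $CR$.

An algorithm knows $x^0$ and the parameters of the class, and evaluates $f$ at no more than $N$ adaptively chosen points. All other computation is free. Our upper bounds are deterministic, and an evaluation returns $f$ and $\nabla f$. In our lower bounds $f$ is $C^\infty$, an evaluation returns all derivatives, and the algorithm may be randomized, with success probability at least $2/3$ on each instance.

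We use two normalizations. Replacing $(f,x^0)$ by $(\sigma f(\cdot/\sigma),\sigma x^0)$ multiplies distances and residuals by $\sigma$, divides $L$ by $\sigma$, and preserves $C$. Appending components $f_i(z)=z_i$ with $x_i^0=0$ raises the dimension and preserves $C\ge1$, $L$ and $R$.

Our examples are built on one matrix. Let $m=2k+1\ge3$, let $e$ be the vector of ones, and put

$$M=\frac2m ee^T-I,\qquad G(\xi)=M\xi^++\xi^-=\frac2m(e^T\xi^+)e-|\xi|. \tag{2.4}$$

The matrix $M$ is orthogonal. For $m=3$, $3M$ is an example of Murty [9], and linear complementarity maps of high degree were studied by Morris [8]. We claim no novelty for $M$. Let $B_S=MD_S+I-D_S$, and let $U\subset R^m$ be the set of vectors with at least $k$ positive and at least $k$ negative entries.

**Lemma 2.5.** (1) *$\|B_S^{-1}\|\le2m+1$ for every $S$.*

(2) *If $S$ is compatible with a point of $U$, then $\det B_S=(-1)^k/m$.*

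(3) *$e^TG(\xi)=e^T\xi$ for all $\xi$, and $G(s)=e/m$ for every $s\in\{\pm1\}^m$ with $k+1$ positive entries.*

*Proof.* The equation $B_S\xi=y$ reads $(2D_S-I)\xi=\mu e-y$, where $\mu=\frac2m e^TD_S\xi$. Summing over $S$ gives $(2|S|-m)\mu=2e^TD_Sy$. As $m$ is odd, $|\mu|\le2\sqrt m\|y\|$, and (1) follows.

Next, $\det B_S=\det M_{SS}=(-1)^{|S|-1}(2|S|-m)/m$, and in (2) we have $|S|\in\{k,k+1\}$. Part (3) follows from (2.4). ∎

**Lemma 2.6.** *If $\|B^{-1}\|\le\rho$ and $\|w\|\le1$, then the matrices*

$$\begin{bmatrix}B&w\\0&1\end{bmatrix},\qquad\begin{bmatrix}B&0\\w^T&1\end{bmatrix}$$

*have determinant $\det B$, and their inverses have norm at most $(2\rho^2+1)^{1/2}$.*

*Proof.* The first inverse sends $(y,\eta)$ to $(B^{-1}(y-\eta w),\eta)$. The second case follows by transposition. ∎

## 3. The Cost of Locating the End of the Path

We say that a member of $\mathcal F_n(C,L,R)$ has *margin* $\delta$ if $F$ is $C$-regular on the tube

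$$T=\{x:\ \|x-x(t)\|<\delta\ \text{for some }t\in[0,1]\}.$$

For smooth equations, an inverse bound $C$ on the path implies the bound $2C$ within distance $1/(2CL)$, so a margin is automatic. For the Minty map there are two questions. (1) How many evaluations suffice when the margin is $\delta$? (2) Can the dependence on $\delta$ be removed?

The first is answered by steps of length of order $\sqrt\delta$. Each step follows the path of the linearized problem, as in Ralph's path search [12].

**Theorem 3.1.** *Let $(f,x^0)\in\mathcal F_n(C,L,R)$ have margin $\delta\le1/(CL)$. Then $N=\lceil10CR\sqrt{CL/\delta}\,\rceil$ evaluations suffice to find a point within $\delta/10$ of $x(1)$.*

*Proof.* Let $y(t)=(1-t)F(x^0)$. If $\|y-y(t)\|<\delta/C$, then by Lemma 2.4 the segment from $y(t)$ to $y$ has a lift in $T$ starting at $x(t)$. Its end $\Gamma(t,y)$ satisfies

$$\|\Gamma(t,y)-x(t)\|\le C\|y-y(t)\|. \tag{3.1}$$

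The map $\Gamma$ is continuous. Indeed, a lift is covered by finitely many neighbourhoods from Theorem 2.3, and the same local inverses lift all nearby segments from nearby starting points.

Put $\eta=\delta/(10C)$, $r=\frac1{10}\sqrt{\delta/(CL)}$ and $t_j=j/N$. Then

$$C\eta\le r,\qquad CR/N\le r,\qquad 5Lr\le1/(2C),\qquad 8Lr^2\le\eta .$$

We construct points $x^j$ with

$$\|F(x^j)-y(t_j)\|\le\eta,\qquad x^j=\Gamma(t_j,F(x^j)). \tag{3.2}$$

The point $x^0$ qualifies. Given $x^j$, one evaluation determines $\tilde F=F_{x^j}$. On $\Omega=T\cap\{x:\|x-x^j\|<5r\}$, the matrices $A_S$ of $\tilde F$ and of $F$ differ by at most $1/(2C)$. Hence for compatible $S$ their determinants have the same sign, and $\tilde F$ is $2C$-regular on $\Omega$.

Let $\tilde y(t)$, $t\in[t_j,t_{j+1}]$, run affinely from $F(x^j)$ to $y(t_{j+1})$, so that $\|\tilde y(t)-y(t)\|\le\eta$. Let $\tilde x(t)$ be its lift through $\tilde F$ from $x^j$. While this lift remains in $\Omega$, Lemma 2.4 and (2.3) give

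$$\|\tilde x(t)-x^j\|\le2C(\eta+R/N)\le4r,\qquad\|F(\tilde x(t))-\tilde y(t)\|\le8Lr^2\le\eta .$$

Thus $\|F(\tilde x(t))-y(t)\|\le2\eta$. The curves $\tilde x(t)$ and $\Gamma(t,F(\tilde x(t)))$ lift the same curve through $F$ and agree at $t_j$, so they coincide. By (3.1), $\|\tilde x(t)-x(t)\|\le\delta/5$.

The lift therefore stays away from $\partial\Omega$ and reaches $t_{j+1}$. By Lemma 2.4(1) it is determined by $\tilde F$, $\tilde y$ and $x^j$. The point $x^{j+1}=\tilde x(t_{j+1})$ satisfies (3.2). Finally, (3.1) gives $\|x^N-x(1)\|\le\delta/10$. ∎

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge4$, $C\ge10$ and $\delta\le1/(CL)$. An algorithm that finds a point within $R/3$ of $x(1)$, for every member of $\mathcal F_n(C,L,R)$ with margin $\delta$, needs at least $\frac13\lfloor cR\sqrt{L/\delta}\rfloor$ evaluations.*

*Proof.* We may take $n=4$ and $R=3$. Let $m=3$, $a=(1,-1,0)^T$ and

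$$b=G(a)=G(-a)=\tfrac13(-1,-1,2)^T.$$

Consider the polygon with successive vertices $a$, $(1,0,-1)^T$, $(0,1,-1)^T$, $-a$. Each side lies in a closed orthant. Every point $\xi$ of the polygon satisfies

$$e^T\xi=0,\qquad\max_i\xi_i\ge\tfrac12,\qquad\min_i\xi_i\le-\tfrac12,\qquad G(\xi)=\tfrac23e-|\xi|\ne0. \tag{3.3}$$

The polygon is not closed, but its image under $G$ is a closed loop. We shall hide a small copy of this loop.

Let $\omega(\sigma)$ equal $a$ for $\sigma\ge1$ and $-a$ for $\sigma\le0$. In between, let it traverse the polygon smoothly, resting for a while at each of the four vertices. Then $G\circ\omega$ is $C^\infty$, and $G\circ\omega-b$ has compact support in $(0,1)$. Let $\Lambda\ge1$ bound the first two derivatives of $G\circ\omega$. Put

$$\lambda=2\delta,\qquad K=\lfloor\sqrt{L/\delta}/(12\Lambda)\rfloor .$$

We may assume $K\ge1$. Define $\omega_0\equiv a$ and $\omega_j(\zeta)=\omega(K\zeta-j+1)$ for $1\le j\le K$. Set

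$$p_j=\lambda G\circ\omega_j,\qquad f^{(j)}(z,\zeta)=\big(Mz-p_j(\zeta)-(\zeta+1)b,\ \zeta+1\big),\qquad x^0=(\lambda a,1). \tag{3.4}$$

We have $\|p_j'\|\le1/6$ and $\|p_j''\|\le L$, so $\nabla f^{(j)}$ is $L$-Lipschitz. Also $F(x^0)=(-2b,2)$ has norm less than $3$.

Write $x=(\xi,\tau)$. Every $A_S(x)$ has the first form in Lemma 2.6, with $B$ a matrix from Lemma 2.5 and $w$ equal to $0$ or $-p_j'(\tau^+)-b$. Here $\rho=7$ and $\|w\|\le1$. Hence $F$ is $10$-regular on $U\times R$.

The equation $H(x,t)=0$ is equivalent to

$$\tau=1-2t,\qquad G(\xi)=p_j(\tau^+)+|\tau^-|b=G\big((\lambda+|\tau^-|)\,\omega_j(\tau)\big). \tag{3.5}$$

By (3.3) and Lemma 2.5(3), every solution has $e^T\xi=0$ and $\xi\ne0$, so $\xi\in U$. Thus the instance belongs to $\mathcal F_4(C,L,3)$. Its path is $\xi=(\lambda+|\tau^-|)\omega_j(\tau)$, and by (3.3) it has margin $\delta$. The path ends at $((1+\lambda)a,-1)$ if $j=0$, and at $(-(1+\lambda)a,-1)$ otherwise. No point is within distance $1$ of both.

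Fix the random choices of the algorithm and run it on $f^{(0)}$. The coordinates $\zeta$ of its $N$ queries meet at most $N$ of the intervals $((j-1)/K,j/K)$. For each remaining $j$ the run on $f^{(j)}$ is identical, so the output is wrong for $f^{(0)}$ or for $f^{(j)}$. The success probabilities $P_j$ therefore satisfy

$$\frac43\le P_0+\frac1K\sum_{j=1}^KP_j\le1+\frac NK .$$

Hence $N\ge K/3$. ∎

**Corollary 3.3.** *Fix $n\ge4$, $C\ge10$ and $L,R>0$. As $\delta\to0$, locating $x(1)$ within $R/3$ on the instances with margin $\delta$ takes $\Theta(\delta^{-1/2})$ evaluations. No finite number of evaluations suffices for the whole class $\mathcal F_n(C,L,R)$.*

The local radius in [16, Theorem 3.1] is chosen so small that no nonzero component changes sign. The corollary shows that a step-size rule must depend on some such quantity besides $C$, $L$ and $R$.

## 4. The Cost of Reducing the Residual

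An algorithm may abandon the path and look for any point of small residual. We first record what linearization and enumeration achieve.

**Theorem 4.1.** *On $\mathcal F_n(C,L,R)$, one evaluation suffices to find $x$ with $\|F(x)\|\le hR$. If $h\le1/2$, then $(j+1)2^n$ evaluations suffice to find $x$ with $\|F(x)\|\le h^{2^{j+1}-1}R$.*

*Proof.* Suppose that we have a finite list of points $\bar x$, one of which is within $r$ of $x^*=x(1)$. Evaluate at each $\bar x^+$, and minimize $\|F_{\bar x}(x)\|$ over the list and over $\|x-\bar x\|\le r$. By (2.3), the minimum is at most $Lr^2/2$ and the minimizer satisfies $\|F(x)\|\le Lr^2$. The list $\{x^0\}$ with $r=CR$ proves the first assertion.

For the second, apply $j$ Newton steps from $x^0$ to each of the $2^n$ smooth systems

$$f(D_Sx)+(I-D_S)x=0,$$

discarding runs that break down. If $S$ is compatible with $x^*$, the system vanishes at $x^*$, and its Jacobian is $L$-Lipschitz and equals $A_S(x^*)$ there. While $CLr_i\le1/2$, the errors $r_i$ of that run satisfy

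$$r_{i+1}\le\frac{CLr_i^2}{2(1-CLr_i)}\le CLr_i^2 .$$

Since $CLr_0\le h$, the final iterates form a list with $r=h^{2^j}/(CL)$. ∎

We now show that the factor $2^n$ cannot be reduced much. Let $d=qm$, and split vectors of $R^d$ into $q$ blocks of length $m=2k+1\ge3$. Call $s\in\{\pm1\}^d$ *admissible* if each block has $k+1$ positive entries.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma\le1$, and let $\Sigma$ be a set of $K\ge2$ admissible vectors, any two of which differ in more than $8\gamma d$ places. Let $n\ge d+2$, $C\ge5m$ and $LR\le1$. An algorithm that finds $x$ with*

$$\|F(x)\|\le c\,\gamma^2LR^2/m^2$$

*on $\mathcal F_n(C,L,R)$ needs at least $K/6-1$ evaluations. This remains true on the instances for which $H$ has no zeros off the path, so that NCP($f$) has exactly one solution.*

All admissible vectors have the same image under $G$, applied blockwise. The path will move among tiny multiples of them at hidden times and then run out along the last one. One further inequality removes all other branches. The use of a random walk with a clock follows Aldous [1] and Hubáček and Yogev [7].

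*Proof.* We may take $n=d+2$ and $R=3$, so $L\le1/3$. Let $M$ and $G$ act blockwise, and write $\hat z=z/\|z\|$. All constants in $O(\cdot)$ below are absolute. For every admissible $s$,

$$G(s/\sqrt d)=b:=e/(m\sqrt d),\qquad\|b\|=1/m .$$

*Step 1. Separation of the branches.* Let $E$ be the set of $\omega\in R^d$ in which every block has $k$ entries equal to $1/\sqrt d$, $k$ entries equal to $-1/\sqrt d$, and one further entry of modulus at most $1/\sqrt d$. Then $E\subset U^q$, and $1/2\le\|\omega^+\|\le\|\omega\|\le1$ on $E$.

Let $\omega\in E$, $v=\omega^+/\|\omega^+\|$, $G(\xi)=G(\omega)$ and $z=\xi^+$. We claim that

$$\|z\|\le4m,\qquad\text{and}\qquad\hat z^Tv\le1-\frac1{4d}\quad\text{if }\xi\ne\omega\text{ and }z\ne0. \tag{4.1}$$

The first bound follows from Lemma 2.5(1), since $\|G(\omega)\|\le\sqrt2$.

For the second, take a block in which $\xi\ne\omega$. In it, mark $k$ indices where $\omega$ equals $1/\sqrt d$ and $k$ where it equals $-1/\sqrt d$. The vectors of $R^m$ whose marked entries have weakly the same signs as those of $\omega$ form two adjacent closed orthants. On them $G$ is given by two matrices that agree on the dividing hyperplane and have the same nonzero determinant. The two orthants are thus mapped to opposite sides of a hyperplane, and $G$ is injective on their union. Consequently $\xi_i\omega_i<0$ for a marked index $i$.

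If $\omega_i>0$, then $\hat z_i=0$, while $v_i\ge1/\sqrt d$. If $\omega_i<0$, take a marked index $l$ with $\omega_l>0$. By (2.4), $|\xi|-|\omega|$ is constant on the block, so $z_l\le|\xi_l|=|\xi_i|=z_i$, while $v_l-v_i\ge1/\sqrt d$. In both cases $\|\hat z-v\|^2\ge1/(2d)$, which proves (4.1).

*Step 2. A random curve in $E$.* For admissible $s,s'$, the points $s/\sqrt d$ and $s'/\sqrt d$ can be joined within $E$ by successive exchanges. In each exchange we lower a positive entry to $-1/\sqrt d$ and then raise a negative entry of the same block to $1/\sqrt d$. This gives a polygon with at most $2d$ sides, each of length $1/\sqrt d$ and contained in a closed orthant. Fix one such polygon for each pair.

Divide $[0,1]$ into $K$ equal intervals $Q_1,\dots,Q_K$, numbered from right to left. Fix $s_0\in\Sigma$. For $j=1,\dots,K$, choose $s_j\in\Sigma$, and choose one of the $K$ equal open subintervals $J_j$ of $Q_j$. All these choices are uniform and independent.

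Define $\omega:R\to E$ as follows. As $\zeta$ decreases through $J_j$, let $\omega(\zeta)$ move smoothly along the polygon from $s_{j-1}/\sqrt d$ to $s_j/\sqrt d$. It moves by a fixed rule and rests for a while at every vertex, including the two ends. Outside the $J_j$ it is locally constant. For a number $\lambda>0$ to be chosen, put

$$p(\zeta)=\lambda G(\omega(\zeta)),\qquad v(\zeta)=\omega(\zeta)^+/\|\omega(\zeta)^+\|.$$

Both functions are $C^\infty$, and $p=\lambda b$ near every point outside the $J_j$. With $W=dK^2$, we can arrange that the derivatives of $p/\lambda$ and $v$ of order $i=1,2$ are $O(W^i)$.

*Step 3. The function $f$.* Fix a $C^\infty$ function $\psi$ with $\psi(0)=1$ and $0\le\psi(r)\le\max(1-r,0)$ for $r\ge0$. Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put

$$\Psi(z,v)=\|z\|^2\,\psi\Big(\frac{1-\hat z^Tv}\gamma\Big),\qquad\chi_2(z)=\chi\Big(\frac{\|z\|}{4m\lambda}\Big),\qquad\chi_1(z)=\chi\Big(\frac{4\|z\|}\lambda\Big)-\chi_2(z),$$

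with $\Psi(0,v)=0$, and define

$$g(z,\zeta)=\kappa\Big[\chi_1(z)\Psi(z,v(\zeta))+\chi_2(z)\Psi(z,v(0))-\Big(1-\frac1{8d}\Big)\|z\|^2-\frac{\lambda^2}{64d}\Big]. \tag{4.2}$$

Both cutoffs vanish near $z=0$. Hence $g$ is $C^\infty$ and $\nabla g(0,\zeta)=0$.

The derivatives of order $i=1,2$ of $\hat z$, $\chi_1$ and $\chi_2$ are $O(\|z\|^{-i})$ in operator norm. Moreover, $g$ depends on $\zeta$ only where $\|z\|\le8m\lambda$. Therefore

$$\|\nabla^2_{zz}g\|=O\Big(\frac\kappa{\gamma^2}\Big),\qquad\|\nabla^2_{z\zeta}g\|=O\Big(\frac{\kappa m\lambda W}{\gamma^2}\Big),\qquad|\nabla^2_{\zeta\zeta}g|=O\Big(\frac{\kappa(m\lambda W)^2}{\gamma^2}\Big).$$

Take $\kappa=c_1L\gamma^2$ and $\lambda=c_1L/W^2$, with a sufficiently small absolute constant $c_1\in(0,1)$. As $m\le W$, we obtain

$$\|\nabla^2g\|\le L/2,\qquad\|p''\|\le L/2,\qquad\|p'\|\le2/3,\qquad\lambda\le1/(16m^2). \tag{4.3}$$

Now define

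$$f(z,\zeta,\zeta')=\big(Mz-p(\zeta)-(\zeta+1)b,\ \ \zeta+1,\ \ g(z,\zeta)\big), \tag{4.4}$$

$$x^0=\big(\lambda\omega(1),\ 1,\ -g(\lambda\omega(1)^+,1)\big).$$

By (4.3), $\nabla f$ is $L$-Lipschitz.

*Step 4. The zeros of $H$.* Write $x=(\xi,\tau,u)$, $z=\xi^+$ and $\nu=\lambda+|\tau^-|$. Consider a solution $\xi$ of

$$G(\xi)=G(\nu\,\omega(\tau)). \tag{4.5}$$

If $\tau\ge0$, then $\|z\|\le4m\lambda$ by (4.1) and homogeneity, so $\chi_2(z)=0$. If $\tau\le0$, then $v(\tau)=v(\tau^+)=v(0)$. In both cases the first two terms in the bracket of (4.2), at $\zeta=\tau^+$, add up to $\chi(4\|z\|/\lambda)\Psi(z,v(\tau))$.

If $\xi=\nu\omega(\tau)$, then $\|z\|\ge\lambda/2$ and this sum equals $\|z\|^2$. Hence $g(z,\tau^+)\ge\kappa\lambda^2/(64d)>0$. For every other solution the sum is at most $(1-\frac1{4d})\|z\|^2$, by (4.1) and $\gamma\le1$. Hence $g(z,\tau^+)<0$.

This computation also shows that the last entry of $x^0$ is negative and that $x^0$ does not depend on the random choices. So $F(x^0)=(-2b,2,0)$, which has norm less than $3$. As in (3.5), the equation $H(x,t)=0$ is equivalent to (4.5) together with

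$$\tau=1-2t,\qquad u^-=-g(\xi^+,\tau^+).$$

The last equation has no solution when $g<0$. Thus for each $t$ there is exactly one zero, and it has $\xi=\nu\omega(\tau)\in U^q$ and $u<0$.

At this zero, every compatible $A_S$ arises from a block diagonal matrix of matrices in Lemma 2.5(2) by the two borderings of Lemma 2.6 in succession. The bordering column has norm at most $\|p'\|+\|b\|\le1$. The bordering row has norm at most $\|\nabla g\|\le\frac L2\|z\|\le1$. So all the determinants equal $((-1)^k/m)^q$, and

$$\|A_S^{-1}\|\le\big(4(2m+1)^2+3\big)^{1/2}\le5m .$$

Every instance therefore belongs to $\mathcal F_n(C,L,3)$.

*Step 5. A small residual reveals $s_K$.* For $s\in\Sigma$ put

$$v_s=s^+/\|s^+\|,\qquad V_s=\{z\ne0:\ \hat z^Tv_s\ge1-\gamma\}.$$

These cones are disjoint, because $\|v_s-v_{s'}\|^2>8\gamma$ for $s\ne s'$. If $z\notin V_s$, then $\chi_1\Psi(\cdot,v_s)$ and $\chi_2\Psi(\cdot,v_s)$ vanish near $z$.

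Suppose that $\|F(x)\|\le\varepsilon_0:=\kappa/(8m^2)$. Then $\tau<0$, and so $\|G(\xi)-(1+\lambda)b\|\le\varepsilon_0$. Since $M$ is orthogonal, $b>0$ and $\xi^-\le0$,

$$\|z\|\ge\hat b^TMz\ge\hat b^TG(\xi)\ge\frac1m-\varepsilon_0\ge\frac1{2m}\ge8m\lambda .$$

Thus $\chi_1(z)=0$. If $z\notin V_{s_K}$, the last component of $F(x)$ would be at most

$$g(z,0)\le-\tfrac78\kappa\|z\|^2<-\varepsilon_0 .$$

Hence $\xi^+\in V_{s_K}$. The number $\varepsilon_0$ is the tolerance in the theorem, with $c=c_1/72$.

*Step 6. Counting evaluations.* Fix the random choices of the algorithm. Regard the positive part of its output as query number $N+1$. We may assume $N+1<K$.

For a query $(z,\zeta,\zeta')$, let $Q_j$ be the interval nearest to $\zeta$, with ties broken by a fixed rule. Near the query, $f$ depends only on $J_j,s_{j-1},s_j,s_K$. Call the $i$-th query *lucky* if

(a) $j>i$ and $\zeta\in J_j$, or

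(b) $z\in V_{s_l}$ for some $l\in\{j-1,j,K\}$ with $l>i$.

The answer to an $i$-th query that is not lucky is determined by the query and by

$$\mathcal D_i=(s_1,\dots,s_i;\ J_1,\dots,J_{i+1})$$

through the following rule. The $\chi_2$ term of (4.2) vanishes near the query, since $K>i$. If $j\le i$, then $\mathcal D_i$ determines $\omega$ near $\zeta$. If $j>i$, then $p=\lambda b$ near $\zeta$. In that case the $\chi_1$ term also vanishes, unless $j=i+1$ and $\zeta$ lies to the right of $J_{i+1}$, where $v=v_{s_i}$.

Consider the simulated run in which every query, lucky or not, is answered by this rule. (Extend the algorithm arbitrarily to inconsistent answers.) Its $i$-th query is a function of $\mathcal D_{i-1}$, so it is independent of all $J_l$ and $s_l$ with $l>i$. Event (a) therefore has probability at most $1/K$. Event (b) has probability at most $3/K$, because the cones are disjoint.

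The true run agrees with the simulated run up to and including the first lucky query. By Step 5, a correct output is lucky. The success probability is thus at most $4(N+1)/K$, and this bound survives averaging over the choices of the algorithm. As it must be at least $2/3$, we get $N\ge K/6-1$. ∎

Two choices of $\Sigma$ give the main result.

**Theorem 4.3.** (1) *For every $\theta\in(1,2)$ there are $C,c_\theta,n_\theta>0$ such that, whenever $n\ge n_\theta$ and $0<h\le1$, finding $x$ with $\|F(x)\|\le c_\theta hR$ on $\mathcal F_n(C,L,R)$ needs at least $\theta^n$ evaluations.*

(2) *There is an absolute constant $c'>0$ such that, whenever $n\ge5$, $C=5n$ and $0<h\le1$, finding $x$ with $\|F(x)\|\le c'hR/n^6$ on $\mathcal F_n(C,L,R)$ needs at least $c'2^n/\sqrt n-1$ evaluations.*

*Both bounds hold for randomized algorithms, on $C^\infty$ problems whose homotopy has no zeros off the path.*

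*Proof.* (1) There are at least $(2^m/(m+1))^q$ admissible vectors. For $8\gamma\le1/2$, a Hamming ball of radius $8\gamma d$ has at most $2^{d\,\mathrm{Ent}(8\gamma)}$ points, where $\mathrm{Ent}$ is the binary entropy. Greedy selection therefore gives a set $\Sigma$ with

$$\log_2K\ge d\Big(1-\frac{\log_2(m+1)}m-\mathrm{Ent}(8\gamma)\Big).$$

Fix a large odd $m$ and a small $\gamma$ so that the bracket exceeds $\log_2\theta$. Take $C=5m$ and $q=\lfloor(n-2)/m\rfloor$. Then $K/6-1\ge\theta^n$ for large $n$. Theorem 4.2 applies with $c_\theta=c\gamma^2/(25m^4)$.

(2) Take $q=1$, let $m$ be the odd one of $n-2$ and $n-3$, and put $\gamma=1/(5m)$. Distinct admissible vectors differ in at least $2>8\gamma d$ places, so $\Sigma$ may contain all of them. Then $K=\binom m{k+1}\ge2^m/(2\sqrt m)$, and the tolerance in Theorem 4.2 is at least $c\,hR/(625n^6)$. ∎

Thus, for the constant $C$ in part (1), the residual $hR$ is reached with one evaluation, while a further constant factor costs $\theta^n$ evaluations. For $h\le1/2$, Theorem 4.1 shows that the base $2$ is best possible.

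Our examples are not uniform P-functions. The lower bounds concern the hypothesis of [16, Theorem 3.3] and make no claim about the special case in [16, Theorem 3.5].
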